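# The Gaussian Rate–Distortion Tradeoff with a Secret Message and a Secret State: An Exact Solution for Strong States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integrated communication and receiver sensing over the scalar Gaussian channel $Y=X+S+N$ with eavesdropper output $Z=aX+bS+N_e$, $a\neq0$. The encoder knows the Gaussian state non-causally and must hide both the message and the entire state. Let $Q,\sigma^2,\sigma_e^2$ be the variances of $S,N,N_e$. When $(a-b)^2Q\ge 2(\sigma_e^2-a^2\sigma^2)$, we determine the optimal tradeoff between rate and mean-squared error in closed form, for every transmit power. For all other parameters we determine the largest rate exactly, and the optimal distortion at each rate to within a factor $3/2$. The converse rests on a variant of Costa's entropy power inequality in which the Gaussian summand may depend on the signal.

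## I. Introduction

In integrated sensing and communication (ISAC), one waveform carries data and also helps a terminal learn its environment. An eavesdropper can exploit both functions, so the sensed state may need as much protection as the message. Secrecy has been studied for systems in which the transmitter does the sensing [2], [3]. Ahmadipour, Wigger and Shamai [1] introduced a model in which the receiver does it. Their transmitter knows the state in advance, conveys a message and the state to the receiver, and hides both from an eavesdropper.

Reference [1] gives an inner bound and evaluates it on a Gaussian example. It gives no converse, and it leaves open the smallest distortion and the largest rate under state secrecy.

Without the eavesdropper, the Gaussian tradeoff was found by Sutivong, Chiang, Cover and Kim [4]. Merhav and Shamai [5] masked the state from the receiver itself, and [6], [7] protect only the message. Closest to [1] is the work of Koyluoglu, Soundararajan and Vishwanath [8] on amplifying a state at one receiver while masking it from another. For degraded Gaussian channels they found the corner points and the largest difference between amplification and leakage. They also bounded the gap between their inner and outer bounds. When $a\ne b$, our channel is not degraded in either direction.

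We solve the Gaussian problem of [1] with a fully secret state whenever $(a-b)^2Q\ge 2(\sigma_e^2-a^2\sigma^2)$, and also when $a=b$. In the remaining range we fall short of an exact solution. There our distortion bounds differ by a factor below $3/2$, and by less than $1.2\%$ on the example of [1]. We also find part of the exact tradeoff when a positive rate of state leakage is tolerated.

The main difficulty is that vanishing leakage makes the eavesdropper's signal nearly independent of the state only *after* her noise is added. Her noiseless signal can depend strongly on the state, as it does under dirty-paper coding. Costa's entropy power inequality [9] and Courtade's strengthening [10] assume independent summands, so they do not apply directly.

We therefore split the state into two Gaussian pieces, using randomness that the encoder never sees. Discarding one piece converts part of the state into independent noise, and repeated splitting carries the receiver's output to the eavesdropper's. Each single step uses the conditional entropy power inequality on a noisy copy of the source, a device due to Ozarow [11]. The coding scheme is the Gaussian scheme of [1]. Our contribution is the converse.

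## II. System Model and Main Results

Logarithms are natural. The model is as follows.

- The states $S_i$ are i.i.d. $\mathcal N(0,Q)$, with $Q>0$.
- The outputs are $Y_i=X_i+S_i+N_i$ and $Z_i=aX_i+bS_i+N_{e,i}$, with $a\ne0$.
- The noises are i.i.d. centered Gaussian with variances $\sigma^2,\sigma_e^2>0$. They are independent of the message, states and inputs.

A code of blocklength $n$ has:

1. a uniform message $M\in\mathcal M_n$, independent of $S^n$;
2. a possibly stochastic encoder $(M,S^n)\mapsto X^n$ with $\mathbb E\|X^n\|^2\le nP$;
3. a decoder $Y^n\mapsto(\hat M,\hat S^n)$.

**Definition 1.** A pair $(R,D)$ with $R\ge0$ is *securely achievable* if some sequence of codes satisfies $\liminf\frac1n\log|\mathcal M_n|\ge R$, $\Pr(\hat M\ne M)\to0$, $\limsup\frac1n\mathbb E\|S^n-\hat S^n\|^2\le D$, and
$$I(M,S^n;Z^n)\to0.\tag{1}$$
By a diagonal argument, these pairs form a closed set. Let $D^*(R)$ be the smallest securely achievable distortion at rate $R$.

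**Remark 1.** This is the case $\Xi=S$ of [1]. Our converse needs only $I(M,S^n;Z^n)=o(n)$.

Define
$$\nu=\sigma^2,\quad \eta=\frac{\sigma_e^2}{a^2},\quad\delta=\eta-\nu,\quad q=\Big(1-\frac ba\Big)^2Q,\quad P_0=P-\frac{b^2}{a^2}Q.$$
After the state has been cancelled at the eavesdropper, $P_0$ is the remaining transmit power and $q$ is the state power remaining at the receiver. For $\delta>0$, let
$$r(p)=\frac12\log\frac{1+p/\nu}{1+p/\eta}$$
be the Gaussian wiretap capacity at power $p$ [12]. For $0\le R\le r(P_0)$, let $p_R\in[0,P_0]$ solve $r(p_R)=R$, and put
$$\Phi_R(\beta)=Q\,\frac{p_R+\nu}{p_R+\nu+q+\beta}\cdot\frac{P_0+\nu+q+\beta}{P_0+\nu+q}.$$

**Theorem 1.** *If $P_0<0$, no pair is securely achievable. If $P_0\ge0$ and $\delta>0$, the largest securely achievable rate is $r(P_0)$, and for $0\le R\le r(P_0)$,*
$$\Phi_R(\beta_1)\le D^*(R)\le\Phi_R(\beta_0),\tag{2}$$
*where*
$$\beta_0=\max\{\delta-q,0\},\qquad \beta_1=\begin{cases}0,&q\ge2\delta,\\ \delta-q/2,&\delta\le q<2\delta,\\ \delta^2/(\delta+q),&0\le q<\delta.\end{cases}$$

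Since $\nu+q+\beta_0\ge\eta$ and $0\le\beta_1-\beta_0\le\delta/2$, the ratio of the two bounds is at most
$$1+\frac{\beta_1-\beta_0}{\eta}<\frac32 .$$
For $q<\delta$ we have $\beta_1-\beta_0=q^2/(\delta+q)$, so the gap is of second order in $q$. The bounds coincide when $R=r(P_0)$, when $q=0$, and when $q\ge2\delta$. The last condition is the one in the abstract.

**Corollary 2 (Strong State).** *Let $P_0\ge0$ and $q\ge2\delta>0$. Then $(R,D)$ is securely achievable if and only if $0\le R\le r(P_0)$ and*
$$D\ \ge\ Q\left(1+\frac{q}{\nu}\cdot\frac{\eta e^{-2R}-\nu}{\eta-\nu}\right)^{-1}.\tag{3}$$

The curve (3) does not depend on $P$. More power extends it to higher rates but lowers no point on it. In particular, the smallest distortion is attained by the uncoded input $X=-(b/a)S$, even when the secrecy capacity is positive.

**Corollary 3 (Strong Eavesdropper).** *Let $P_0\ge0$ and $\delta\le0$. Then $(R,D)$ is securely achievable if and only if $R=0$ and $D\ge Q\nu/(\nu+q)$.*

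We next normalize the channel. Let $g=\sqrt q$ and $W=\pm S/\sqrt Q$, with the sign chosen so that $(1-b/a)S=gW$. Define $k$ by $kW=-(b/a)S$, and set $\tilde X=X-kW$. Then $P_0=P-k^2$. After dividing $Z$ by $a$, the channel becomes
$$Y=\tilde X+gW+N,\qquad Z=\tilde X+\tilde N_e,\qquad \tilde N_e\sim\mathcal N(0,\eta).\tag{4}$$

We say that *state leakage $L$ is tolerated* when (1) is replaced by the two conditions $I(M;Z^n|S^n)\to0$ and $\limsup\frac1nI(S^n;Z^n)\le L$.

**Theorem 4 (Positive Leakage).** *Let $\delta,q,c>0$ and $p\ge0$ satisfy $\delta-q/2\le cg\le\delta$ and $p+(c+k)^2\le P$. If state leakage $L=\frac12\log\big(1+\frac{c^2}{p+\eta}\big)$ is tolerated, the smallest distortion at rate $r(p)$ is*
$$\frac{Q(p+\nu)}{p+\nu+(g+c)^2}.$$

Both converses use the next inequality. For a random vector $U\in\mathbb R^n$, write $\mathsf N(U)=e^{2h(U)/n}/(2\pi e)$ for its entropy power, and define $\mathsf N(U|V)$ likewise from $h(U|V)$. Throughout, $G$ and $G'$ denote standard Gaussian vectors independent of all previously defined variables.

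**Theorem 5.** *Let $W\sim\mathcal N(0,I_n)$. Let $A\in\mathbb R^n$ depend arbitrarily on $W$, with $\mathbb E\|A\|^2<\infty$ and $h(A|W)>-\infty$. Put $K(t)=\mathsf N(A+\sqrt t\,G\,|\,W)$. If $g,c>0$ and $cg\le\tau\le cg+g^2/2$, then*
$$\frac{\mathsf N(A+gW)-K(0)}{g+c}\ \le\ g\,\frac{K(\tau)-K(0)}{\tau}+\frac{\mathsf N(A+\sqrt\tau\,G)-K(\tau)}{c}.\tag{5}$$

The proof is in the Appendix. Equality holds when $A-cW$ is white Gaussian and independent of $W$. When $A$ is independent of $W$, the last term vanishes, and $c\downarrow0$ gives Costa's inequality for $g^2\ge2\tau$. In general, the last term charges only for the dependence that survives noise of variance $\tau$.

### A. A Numerical Example

The example of [1] has $a=0.7$, $b=0.3$, $\sigma^2=1$, $\sigma_e^2=4$, $P=30$ and $Q=3$, so $q<\delta$. By Theorem 1, the largest rate is about $1.362$ bits, and
$$0.434\le D^*(0)\le0.440.$$
The bounds in (2) differ by less than $1.2\%$ at every rate. The smallest distortion reported in [1] is $1.423$. The better value comes from the same family of auxiliary variables, with the coefficient of $S$ in $V$ set to about $1.92$.

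Raising $Q$ to $49$ gives $q=16>2\delta$, so Corollary 2 applies. Then $D^*(0)=49/17$ exactly. This distortion is attained with only $9$ of the $30$ available units of power.

## III. Proofs of the Coding Theorems

Assume $\delta>0$ until the last step. The coding theorem of [1] is stated for finite alphabets, so we first give a direct Gaussian proof by the likelihood-encoder method of [1], [7]. Superscripts $n$ are omitted where no confusion can arise.

Fix $c\ge0$ and $p>0$ with $p+(c+k)^2<P$, and put $s=g+c$. At the single-letter level, let $T\sim\mathcal N(0,p)$ be independent of $W$, and set
$$\tilde X=T+cW,\qquad V=T+\alpha W,\qquad Z_0=Z-cW=T+\tilde N_e.$$
Since $Y-V=(s-\alpha)W+N$, the distortion $D_\alpha=\operatorname{Var}(S|V,Y)$ satisfies
$$\frac Q{D_\alpha}=1+\frac{\alpha^2}p+\frac{(s-\alpha)^2}\nu .$$
As $\alpha$ varies, $D_\alpha$ takes every value in $(0,d]$, where $d=Q(p+\nu)/(p+\nu+s^2)$. Moreover,
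$$\begin{aligned}I(V;Y)-I(V;W,Z_0)&=I(V,W;Y)-I(W;V,Y)-I(T;Z_0)\\&=r(p)+\tfrac12\log(D_\alpha/d).\end{aligned}\tag{6}$$
Given $R\ge0$ smaller than (6), choose $R'>I(V;W,Z_0)$ with $R+R'<I(V;Y)$.

### A. Code Construction

Draw codewords $v(m,j)$, for $m\le\lceil e^{nR}\rceil$ and $j\le\lceil e^{nR'}\rceil$, independently from $P_V^{\otimes n}$. The codebook is public.

In the *ideal system*, $(M,J)$ is uniform and $W$ is drawn from $P_{W|V}^{\otimes n}(\cdot|v(M,J))$. Then $T=v(M,J)-\alpha W$, and $\tilde X=T+cW$ enters the channel (4). Averaged over codebooks, $(v(M,J),W,T,Y,Z_0)$ has the i.i.d. Gaussian law specified above.

### B. Encoding and Decoding

The actual encoder draws $J$ from its ideal conditional law given $(M,W)$ and forms $T$ in the same way. If $\|T\|^2>2np$, it resets $T$ to zero. It sends $X=T+(c+k)W$.

The receiver decodes $(M,J)$ by joint typicality. It applies the linear estimator $\mathbb E[S|V,Y]$ to each coordinate of the decoded codeword and the output. It then projects the result onto the ball of radius $\sqrt{2nQ}$.

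### C. Analysis

We use the soft-covering lemma in the following form [13, Sec. VII]. Suppose a uniformly chosen word from a random i.i.d. codebook of size at least $e^{nR'}$ is sent through a memoryless channel. Then, for every $\theta$, the expected total variation distance between the output law and the i.i.d. output law is at most
$$\Pr(\imath_n>\theta)+\tfrac12e^{(\theta-nR')/2},$$
where $\imath_n$ is the information density.

Apply this, for each message, to the channel $V\mapsto(W,Z_0)$, with $I(V;W,Z_0)<\theta/n<R'$. A Chernoff bound shows that the ideal law of $(M,W,Z_0)$ is, on average over codebooks, exponentially close to
$$\Gamma=P_M\times\mathcal N(0,I_n)\times\mathcal N(0,(p+\eta)I_n).$$
Apart from the reset, the actual and ideal systems differ only in the law of $(M,W)$. The reset has exponentially small probability. Hence the two systems are also exponentially close on average.

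*1) Distortion and Error Probability.* Since $R+R'<I(V;Y)$, the average decoding error vanishes in the ideal system. By Markov's inequality we can therefore fix codebooks for which, in the actual system:

- the decoding error tends to zero;
- the empirical second moments of $(v(M,J),W,T,Y,Z_0)$ converge in probability to their single-letter values;
- the total variation distance $\epsilon_n$ between the law of $(M,W,Z_0)$ and $\Gamma$ decays exponentially.

The projection cannot increase the error when $\|S\|^2\le2nQ$, an event whose probability tends to one. The reset and the projection make the empirical powers and the distortion uniformly integrable. Hence the expected input power tends to $p+(c+k)^2<P$, and the expected distortion is at most $D_\alpha+o(1)$.

*2) Secrecy.* Let $\ell$ be the density of the actual law of $(M,W,Z_0)$ with respect to $\Gamma$. The conditional density of $Z_0$ is at most $(2\pi\eta)^{-n/2}$, so
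$$\log\ell\le B:=\frac n2\log\Big(1+\frac p\eta\Big)+\frac{\|Z_0\|^2}{2(p+\eta)}.$$
The reset gives $\mathbb EB^2=O(n^2)$. Under the actual law, $\mathbb E(1-1/\ell)^+=\epsilon_n$, and so $\Pr(\ell>2)\le2\epsilon_n$. Using $\log\ell\le2(1-1/\ell)$ on $[1,2]$ and Cauchy–Schwarz,
$$I(M,W;Z_0)\le\mathbb E\log\ell\le2\epsilon_n+\sqrt{2\epsilon_n\mathbb EB^2}\to0.\tag{7}$$
For $c=0$ this is (1).

For $c>0$, (7) gives $I(M;Z|W)\to0$. Together with the convergence of second moments, it also gives
$$h(Z|W)=h(Z_0|W)\ge\tfrac n2\log\big(2\pi e(p+\eta)\big)-o(n).$$
Since $\mathsf N(Z)\le p+\eta+c^2+o(1)$, the leakage rate is at most $\frac12\log(1+c^2/(p+\eta))$.

By (6) and closure, the distortion $d\,e^{-2(r(p)-R)}$ is achievable for $0\le R\le r(p)$ whenever $p+(c+k)^2\le P$. For $p=0$, the uncoded input $\tilde X=cW$ gives the same conclusion.

Taking $R=r(p)$ proves achievability in Theorem 4. For the upper bound in (2), take $c=0$, with $p=p_R$ if $q\ge\delta$ and $p=P_0$ otherwise.

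### D. Converse

We use three standard facts.

- **(F1)** If $G$ is independent of $(U,V)$, then $\mathsf N(U+\sqrt t\,G|V)\ge\mathsf N(U|V)+t$. This is the conditional entropy power inequality [14].
- **(F2)** The map $t\mapsto\mathsf N(U+\sqrt t\,G|V)$ is concave on $[0,\infty)$. Without conditioning, this is Costa's theorem [9]. The conditional version follows because geometric means of nonnegative concave functions are concave.
- **(F3)** $\mathsf N(U|V)\le\frac1n\mathbb E\|U-\mathbb E[U|V]\|^2$.

Consider any sequence of codes achieving $(R,D)$. Put $A=\tilde X+N$, so that $Y=A+gW$. No requirement involves the joint law of the two noises, so we may take $Z=A+\sqrt\delta\,G$. Define $K$ as in Theorem 5, and let
$$\kappa=\frac{K(\delta)-K(0)}\delta.$$
By (F1), $K(0)\ge\nu$. By the power constraint, all entropy powers below are bounded uniformly in $n$. The Gaussian rate–distortion bound gives
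$$\frac QD\le\liminf_n e^{2I(W;Y)/n}=\liminf_n\frac{\mathsf N(Y)}{K(0)}.\tag{8}$$

*1) The Rate.* We use Fano's inequality, the condition $I(M;Z|W)=o(n)$, and the chain $M\to\tilde X\to A\to Z$, which is Markov given $W$. They yield
$$\begin{aligned}nR-o(n)&\le I(M;A|W)-I(M;Z|W)=I(M;A|W,Z)\\&\le I(\tilde X;A|W,Z)=\frac n2\log\frac{\eta K(0)}{\nu K(\delta)}.\end{aligned}\tag{9}$$
If $R=r(p)$, this reads
$$\frac{K(\delta)}{K(0)}\le\frac{p+\eta}{p+\nu}+o(1),\qquad\text{or equivalently}\qquad\frac\kappa{K(0)}\le\frac1{p+\nu}+o(1).\tag{10}$$

*2) Positive Leakage.* Under the hypotheses of Theorem 4,
$$\frac{\mathsf N(Z)-K(\delta)}{K(0)}=\frac{K(\delta)}{K(0)}\big(e^{2I(W;Z)/n}-1\big)\le\frac{c^2}{p+\nu}+o(1).$$
Inserting this and (10) into (5), with $\tau=\delta$, gives
$$\frac{\mathsf N(Y)}{K(0)}\le1+\frac{(g+c)^2}{p+\nu}+o(1).$$
With (8), this proves Theorem 4.

*3) The Power.* From now on, $I(W;Z)=o(n)$. Thus $\mathsf N(Z)=K(\delta)+o(1)$, and (F3) gives
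$$\tfrac1n\mathbb E\big\|\mathbb E[W|Z]\big\|^2\le1-\mathsf N(W|Z)=o(1).\tag{11}$$
By Cauchy–Schwarz,
$$\mathbb E\langle\tilde X,W\rangle=\mathbb E\langle Z,\mathbb E[W|Z]\rangle=o(n).$$
Since $X=\tilde X+kW$, it follows that $\frac1n\mathbb E\|\tilde X\|^2\le P_0+o(1)$. In particular $P_0\ge0$, and
$$K(\delta)\le P_0+\eta+o(1),\qquad\mathsf N(Y)\le P_0+\nu+q+o(1).\tag{12}$$
By (F1), $K(0)\le K(\delta)-\delta$. Hence (9) and (12) give $R\le r(P_0)$.

*4) The Distortion.* We claim that
$$\mathsf N(Y)+\beta_1\le K(0)+\kappa(q+\beta_1)+o(1).\tag{13}$$
For $q=0$ this is (F1), because $Y=A$ and $\beta_1=\delta$.

For $q>0$, fix $t\ge0$ and $0<\tau\le q/2$ with $t+\tau\ge\delta$. Apply Theorem 5 to $A+\sqrt t\,G'$, with any $c\in(0,\tau/g]$. By data processing,
$$I(W;A+\sqrt{t+\tau}\,G')\le I(W;Z)=o(n),$$
so the last term of (5) is $o(1)$. Letting $n\to\infty$ and then $c\downarrow0$ gives
$$\mathsf N(Y)+t\ \le\ \mathsf N(Y+\sqrt t\,G')\ \le\ K(t)+\frac q\tau\big(K(t+\tau)-K(t)\big)+o(1),\tag{14}$$
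where the first inequality is (F1). There are three cases.

*Case $q\ge2\delta$.* Taking $t=0$ and $\tau=\delta$ in (14) gives (13).

*Case $\delta\le q<2\delta$.* Take $t=\beta_1$ and $\tau=q/2$. The right side of (14) is then $2K(\delta)-K(\beta_1)+o(1)$. By (F2), $K(\beta_1)\ge K(0)+\kappa\beta_1$. Since $2\delta-\beta_1=q+\beta_1$, (13) follows.

*Case $0<q<\delta$.* Let $F=\frac1n\mathbb E\|\nabla\log p_Z(Z)\|^2$ be the normalized Fisher information of $Z$. It is at most $1/\delta$. De Bruijn's identity and (F2) give
$$K(\delta+q/2)\le\mathsf N\big(Z+\sqrt{q/2}\,G'\big)\le\mathsf N(Z)(1+qF/2).$$
So (14), with $t=\delta$ and $\tau=q/2$, yields
$$\mathsf N(Y)+\delta\le K(\delta)(1+qF)+o(1).\tag{15}$$

For a second bound, put $U=Y-Z=gW-\sqrt\delta\,G$. Expanding $h(Y,Z)$ in two ways gives
$$\mathsf N(Y)\,\mathsf N(U|Y)=\mathsf N(Z)\,\mathsf N(U|Z).$$
On the left, (F1) gives $\mathsf N(U|Y)\ge q\,\mathsf N(W|Y)+\delta$, and $\mathsf N(Y)\mathsf N(W|Y)=K(0)$. On the right, we have $\mathbb E[\sqrt\delta\,G|Z]=-\delta\nabla\log p_Z(Z)$. Hence (F3) and (11) give $\mathsf N(U|Z)\le q+\delta-\delta^2F+o(1)$. Therefore
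$$\delta\,\mathsf N(Y)+qK(0)\le K(\delta)(q+\delta-\delta^2F)+o(1).\tag{16}$$
Add $q/\delta^2$ times (16) to (15), and divide by $1+q/\delta$. The Fisher information cancels, leaving
$$\mathsf N(Y)+\frac{\delta^2}{\delta+q}\le K(\delta)+\frac{\kappa q^2}{\delta+q}+o(1).$$
This is (13), because $\delta+q^2/(\delta+q)=q+\beta_1$.

Combining (13) with (12) and (10) gives
$$\frac{\mathsf N(Y)}{K(0)}\Big(1+\frac{\beta_1}{P_0+\nu+q}\Big)\le1+\frac{q+\beta_1}{p_R+\nu}+o(1).$$
By (8), $D\ge\Phi_R(\beta_1)$. This proves (2). Corollary 2 follows from the identity $1/(p_R+\nu)=(\eta e^{-2R}-\nu)/(\nu\delta)$.

*5) The Case $\delta\le0$.* Adding independent noise to $Z$ preserves secrecy. The converse therefore applies with $\delta$ replaced by any $\delta'>0$, and with $P_0$ and $q$ unchanged. It gives $P_0\ge0$. Letting $\delta'\downarrow0$ gives $R=0$ and $D\ge Q\nu/(\nu+q)$. The input $\tilde X=0$ attains this pair. This completes the proofs of Theorem 1 and Corollary 3. ∎

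## IV. Conclusions and Discussion

For a fully secret Gaussian state with $q\ge2\delta$, the Gaussian scheme of [1] is optimal among all codes. It spends only the power needed to cancel the state and to support the message rate, and further power cannot improve sensing.

The exact tradeoff for $0<q<2\delta$ remains open, as does the tradeoff when only a noisy version of the state is secret. The threshold $2$ has a simple origin in our proof: repeated splitting converts at most half of the removed state variance into independent noise. We do not know whether the upper bound in (2) stays tight below this threshold.

## Appendix: Proof of Theorem 5

**One split.** Let $U$ be jointly distributed with $W$, with finite second moment and $h(U|W)>-\infty$. For $s>0$ and $0<\lambda<1$, we show that
$$\mathsf N\Big(U-(1-\lambda)sW+s\sqrt{\lambda(1-\lambda)}\,G\Big)\ge\lambda\,\mathsf N(U)+(1-\lambda)\,\mathsf N(U|W).\tag{17}$$
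Put $W'=(1-\lambda)W-\sqrt{\lambda(1-\lambda)}\,G$. This vector has law $\mathcal N(0,(1-\lambda)I_n)$, and the vector on the left of (17) is $U-sW'$. Conditioning reduces entropy, so
$$\mathsf N(U-sW')\ge\mathsf N(U|W')=\frac{\mathsf N(U)\,\mathsf N(W'|U)}{1-\lambda}.$$
Since $G$ is independent of $(U,W)$, (F1) gives
$$\mathsf N(W'|U)\ge(1-\lambda)^2\,\mathsf N(W|U)+\lambda(1-\lambda).$$
Finally, $\mathsf N(U)\mathsf N(W|U)=\mathsf N(U|W)$, because $\mathsf N(W)=1$. These three relations prove (17).

**Choice of the splits.** Assume first that $cg\le\tau<cg+g^2/2$. Then there are numbers $g+c=s_0>s_1>\dots>s_m=c$ with
$$\sum_{j=0}^{m-1}s_{j+1}(s_j-s_{j+1})=\tau.\tag{18}$$
To see this, fix $m$. The sum is continuous on the convex set of nonincreasing sequences with these endpoints. It equals $cg$ when $s_1=c$, and it equals $cg+g^2/2-g^2/(2m)$ for equally spaced points. For large $m$ it therefore takes the value $\tau$. Repeated points contribute nothing and can be deleted.

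Let $t_j$ be the sum of the first $j$ terms of (18), and set
$$U_j=A+(s_j-c)W+\sqrt{t_j}\,G.$$
Then $U_0=A+gW$, $U_m=A+\sqrt\tau\,G$, and $\mathsf N(U_j|W)=K(t_j)$.

**Iteration.** Let
$$\Lambda(t)=K(0)+\frac t\tau\big(K(\tau)-K(0)\big).$$
By (F2), $K\ge\Lambda$ on $[0,\tau]$. Apply (17) to $U_j$ with $s=s_j$, $\lambda=s_{j+1}/s_j$ and a fresh Gaussian vector. The added variance is $s_j^2\lambda(1-\lambda)=t_{j+1}-t_j$, so the resulting vector has the law of $U_{j+1}$. Hence
$$\mathsf N(U_{j+1})\ge\lambda\,\mathsf N(U_j)+(1-\lambda)\Lambda(t_j).$$
We also have $t_{j+1}+s_{j+1}^2=\lambda(t_j+s_j^2)+(1-\lambda)t_j$. Since $\Lambda$ is affine, it follows that
$$\frac{\mathsf N(U_{j+1})-\Lambda(t_{j+1}+s_{j+1}^2)}{s_{j+1}}\ \ge\ \frac{\mathsf N(U_j)-\Lambda(t_j+s_j^2)}{s_j}.$$
Comparing $j=0$ with $j=m$ gives
$$\frac{\mathsf N(A+gW)-\Lambda\big((g+c)^2\big)}{g+c}\le\frac{\mathsf N(A+\sqrt\tau\,G)-\Lambda(\tau+c^2)}{c},$$
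which rearranges to (5).

If $\tau=cg+g^2/2$, apply the case just proved with a slightly larger $c'$ in place of $c$, and let $c'\downarrow c$. ∎
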